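# Network-Wide Resets to the Distant Past Separate Monotone Influence from Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**—When part of a Markov network is unobserved, no amount of data can in general tell whether one observed agent influences another or both follow a hidden agent. We show how random resets remove this obstruction. Suppose that at each step the whole network, hidden agents included, is reset $d$ steps into the past with constant probability $1-p\in(0,1)$. The learner knows $p$ and $d$, but not the reset times. If $d\ge C\log(1/\epsilon)$, a fixed linear filter of the cross-correlations of two bounded time series estimates, to accuracy $\epsilon$, their time-averaged conditional covariance given the *entire* earlier state. No mixing, sparsity or linearity is assumed. Suppose also that the $n$ observed agents have independent nondegenerate noise, and that the edges between them are monotone with strength bounded below. Then their influence graph is recovered from $O(d+\log n)$ samples, whatever the number and the update rules of the hidden agents. For $d$ of order $\log(1/\epsilon)$, the sample complexity is at most $\epsilon^{-2/\omega}$ up to an arbitrarily small loss in the exponent, where $\omega=1-\frac4\pi\arctan|2p-1|$. This exponent is optimal given only second moments to accuracy $T^{-1/2}$, where $T$ is the sample size. Over all estimators, the exponent is $2$ if and only if $p=1/2$.

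**Index Terms**—Graph learning, non-Markov learning, hidden confounders.

## I. Introduction

An influence graph should say which agents respond when a given agent changes its behavior. In social, neural and financial data, however, only part of the network is recorded. A hidden agent whose signal reaches $u$ one step before it reaches $v$ can imitate an edge $u\to v$ perfectly. Confounding is a basic objection to inferring influence from passive observation [3].

Senthil and Chatterjee [1] introduced the past influence model (PIM). There, the next state is generated from the present state with probability $p$, and otherwise from the state $d$ steps earlier. Building on the Markov case [2], they recover a bounded-degree graph from $O(d^2+d\log|V|)$ samples. They assume that every agent is observed, that contraction and non-degeneracy conditions hold, and that the reset probability vanishes as the sample size grows. Their analysis treats resets as corruption.

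We show that resets supply information that the Markov trajectory lacks. Our results are for a constant $p\in(0,1)$, a known and sufficiently large $d$, and resets that act on hidden agents too.

1. For an arbitrary Markov kernel and known $p$, one can estimate covariances conditional on the entire network state without observing that state (Theorem 1).
2. Monotone edges of non-negligible strength between observed agents with independent noise are recovered from $O(d+\log n)$ samples, even if $p$ is unknown. Each edge is decided from the time series of its two endpoints alone (Theorem 2).
3. Without resets the task is impossible. With resets, we determine the exact exponent of the accuracy needed in second moments, and show that only $p=1/2$ permits the parametric exponent (Theorem 3).

Earlier identification results restrict the hidden part of a linear system. They assume few, incoherent hidden series [4], non-Gaussian noise with no more hidden than observed series [5], conditions on the hidden subnetwork and its noise [6], or one hidden memory per agent, read with a random lag [7]. Constraint-based methods allow nonlinear dynamics, but need faithfulness and return an equivalence class [8]. Our result instead uses the resets, and leaves the hidden update rules unrestricted.

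Several ingredients come from elsewhere. Comparing siblings to cancel confounding is classical in genetics [9], and deliberate rewinding is known to reveal more about a partly observed chain than passive observation does [10]. In both settings the kinship of the samples is known, whereas here it is hidden. Expressing correlations through coalescing walks is the duality of the voter model [11]. The resulting inverse problem is a discrete, quantitative relative of backward uniqueness for the heat equation on a half-line [12]. We obtain the estimator by linear programming and analyze it by complex analysis, following the approach to population recovery in [13], [14].

Section II describes the model and Section III the learning problem. Section IV gives the algorithm and its guarantees, and Section V the converse results. All proofs are in the Appendix.

## II. The Partly Observed Network Model

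### A. Modeling

Let $K$ be a Markov kernel on a measurable space $\mathcal X$, and put $q=1-p$. The initial states $X(-d),\dots,X(0)$ are arbitrary. At each time $t\ge1$, a fresh coin selects the *parent* of $t$. The parent is $t-1$ with probability $p$ and $t-1-d$ with probability $q$. Then $X(t)$ is drawn from $K$ applied to the parent's state. Thus, for bounded $\varphi$ and the history $\mathcal F_{t-1}$,

$$\mathbb E[\varphi(X(t))\mid\mathcal F_{t-1}]=p\,K\varphi(X(t-1))+q\,K\varphi(X(t-1-d)).\tag{1}$$

In a *network*, $\mathcal X=\prod_{v\in V}\mathcal X_v$ and $K(x,\cdot)=\bigotimes_v K_v(x,\cdot)$. The influence graph $G$ contains $(u,v)$ if $K_v(x,\cdot)$ depends on $x_u$. Agent $v$ has a reading $Y_v\in[0,1]$, which is a function of its own state. Only the readings of a set $O\subseteq V$ of $n$ agents are observed.

A network is *linear* if $KY_v=b_v+\sum_{u\in V}A_{vu}Y_u$ for every $v$, where $A$ is nonnegative with row sums at most one. The PIM with independent fluctuations is linear. In the notation of [1], it has $Y_v=N_v/M_v$ and $A_{vu}=\alpha_va_{uv}$.

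### B. Some Mathematical Structures

Let $W_0,W_1,\dots$ be the chain with kernel $K$ and no resets. For $f,g:\mathcal X\to[-1,1]$ and a horizon $h\ge0$, define

$$\Gamma_h(x)=\operatorname{Cov}\big(f(W_1),g(W_{1+h})\mid W_0=x\big),\qquad \Delta_h=\frac1T\sum_{t=1}^T\Gamma_h(X(t)).$$

When $f=Y_u$ and $g=Y_v$, we write $\Delta_h(u,v)$. In that case draw $W\sim K(x,\cdot)$, and obtain $W'$ by redrawing only coordinate $u$. Independence of the coordinates gives

$$\Gamma_h(x)=\tfrac12\,\mathbb E\big[(Y_u(W)-Y_u(W'))\,(K^hY_v(W)-K^hY_v(W'))\big].\tag{2}$$

So $\Delta_h(u,v)$ measures the response of $v$, after $h$ steps, to an experiment that re-randomizes $u$ alone.

### C. Resets as Unlabelled Twin Experiments

With probability $pq$, times $t$ and $t+d$ have the same parent. Their states are then independent draws with all confounders held equal. The learner cannot tell such siblings from more distant cousins.

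However, the ancestral lines of $t$ and $t+kd$ stay a multiple of $d$ apart. Over fewer than $d$ generations, this multiple performs a lazy random walk until it hits zero. Different lags therefore mix the degrees of kinship in different, known proportions.

Two operators on sequences indexed by $\mathbb Z$ describe this:

$$(\mathsf BR)(k)=pR(k)+qR(k-1),\qquad \mathsf P=\mathsf B^*\mathsf B.$$

The walk with transition operator $\mathsf P$ moves by $+1$ or $-1$ with probability $pq$ each, and otherwise stays put.

## III. The Learning Problem

Given $d$ and the readings of the agents in $O$ at times $1,\dots,T$, recover the subgraph $G[O]$ induced by $O$. The reset times, the kernel and the hidden agents are unknown. We take $p$ as known, except in Theorem 2(b).

## IV. Algorithm to Recover the Influence Graph

Consider the empirical correlations

$$c_{i,j}(\ell)=\frac1T\sum_{t:\;1\le t,\,t+\ell\le T}K^if(X(t))\;K^jg(X(t+\ell)).$$

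The numbers $\hat c_k=c_{0,0}(h+kd)$ can be computed from the two observed series. The numbers $R_m(k)=c_{m,m+h}(kd)$ in general cannot. We will show that $\Delta_h$ is close to

$$\Lambda(R)=R_0(0)-R_1(0),$$

and that $R$ nearly solves a heat equation away from $k=0$.

Accordingly, let $\mathcal C(p,\eta,M)$ be the set of pairs $(R,c)$, with $R_0,\dots,R_M:\mathbb Z\to[-1,1]$ and $c=(c_k)_{|k|\le6M}$, that satisfy

$$|R_m(k)-(\mathsf PR_{m+1})(k)|\le\eta\qquad(0\le m<M,\ 0<|k|\le6M),\tag{3}$$

$$|c_k-(\mathsf B^hR_0)(k)|\le\eta\qquad(|k|\le6M).\tag{4}$$

Only finitely many entries of $R$ matter, so we regard $\mathcal C$ as a polytope.

**Algorithm 1: ResetFilter**

*Input:* the observed readings, $p,d,h$, parameters $\eta,M$, and a threshold $\kappa$.

1. Find $w$ minimizing $\max_{(R,c)\in\mathcal C(p,\eta,M)}|\Lambda(R)-w\cdot c|$. This is a linear program that does not depend on the data or on $d$.
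2. For each $u,v\in O$, compute $\hat c$ with $f=Y_u$, $g=Y_v$, and set $\hat\Delta_h(u,v)=w\cdot\hat c$.
3. For $h=1$, report the edge $(u,v)$ if $|\hat\Delta_1(u,v)|>\kappa/2$.

Define

$$\omega=1-\frac4\pi\arctan|p-q|\ \in(0,1].$$

**Theorem 1.** *Fix $p\in(0,1)$, $h\ge0$ and $\rho>1/\omega$. There is a constant $C=C(p,h,\rho)$ with the following property. For $\epsilon\in(0,1/2]$ one can choose $\eta$ and $M=O(\log(1/\epsilon))$ such that, whenever $\gamma\in(0,1)$ and*

$$d\ge C\log\frac1\epsilon,\qquad T\ge C\Big(\epsilon^{-2\rho}\log\frac2\gamma+d\,\epsilon^{-\rho}\Big),\tag{5}$$

*we have $|w\cdot\hat c-\Delta_h|\le\epsilon$ with probability at least $1-\gamma$. This holds for every kernel $K$, all initial states, and all measurable $f,g:\mathcal X\to[-1,1]$.*

To detect every edge we need one assumption. It concerns only the observed agents.

**Assumption 1.** There are $a,\nu\in(0,1]$ such that:

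- (i) For every $u\in O$ and every $x$, the variance of $Y_u$ under $K(x,\cdot)$ is at least $\nu$.
- (ii) Every edge $(u,v)$ of $G[O]$ has a sign $s_{uv}\in\{\pm1\}$ such that, whenever $x$ and $x'$ differ only at $u$,
$$s_{uv}\,(KY_v(x)-KY_v(x'))\,(Y_u(x)-Y_u(x'))\ge a\,(Y_u(x)-Y_u(x'))^2.$$

A PIM with $\alpha_v<1$ on $O$ satisfies this. Part (ii) holds with $a$ the smallest edge weight $A_{vu}$. For (i), a reading with conditional mean $m$, based on at most $\bar M+1$ Bernoulli samples, has variance at least $m(1-m)/(\bar M+1)$, and $m$ is bounded away from $0$ and $1$.

Some condition like (ii) is needed. If $z$ is a fresh hidden fair bit, then copying $u\oplus z$ is indistinguishable from copying $z$.

**Theorem 2.** *Consider a network satisfying Assumption 1, with any number of hidden agents.*

*(a) Take $h=1$, $\kappa=a\nu$ and $\epsilon=\kappa/3$. If (5) holds with $\gamma/n^2$ in place of $\gamma$, then Algorithm 1 returns $G[O]$ with probability at least $1-\gamma$. After Step 1 it uses $O(n^2T\log(1/\epsilon))$ arithmetic operations.*

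*(b) Suppose $p$ is only known to lie in $[p_0,1-p_0]$, where $p_0>0$. There is $C'=C'(p_0,a\nu)$ such that $G[O]$ can be recovered with probability at least $1-\gamma$ whenever $d\ge C'$ and $T\ge C'(d+\log(n/\gamma))$.*

*(c) Suppose the network is linear and $\epsilon\le\nu/2$. If (5) holds for horizons $0$ and $h$ with $\gamma/(2n^2)$ in place of $\gamma$, then with probability at least $1-\gamma$,*

$$\left|\frac{\hat\Delta_h(u,v)}{\hat\Delta_0(u,u)}-(A^h)_{vu}\right|\le\frac{4\epsilon}{\nu}\qquad\text{for all }u,v\in O.$$

In (c), $A$ is the matrix of the whole network. The estimate therefore includes influence that travels through hidden agents.

## V. Converse Results

Call two linear binary networks an *$\epsilon$-pair* if both have $O=\{u,v\}$, the first has the edge $(u,v)$ with weight $\epsilon$, and the second has no edge between observed agents. Both are run in stationarity.

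**Theorem 3.**

*(a) If $p\in\{0,1\}$, then for every $\epsilon\in(0,1)$ there is an $\epsilon$-pair whose observations have identical laws.*

*Now let $p\in(0,1)$ with $p\ne1/2$. The following hold for all small $\epsilon$ and all $d\ge C\log(1/\epsilon)$, with $C$ depending on $p$ and the chosen exponent. The networks satisfy Assumption 1 with $a=\epsilon$ and $\nu=3/16$.*

*(b) For every $\rho<1/\omega$ there is an $\epsilon$-pair with the same observed means and autocovariances, whose cross-covariances differ by at most $\epsilon^\rho$ in total over all lags.*

*(c) For every $\varrho<6/(2+\omega)$ there is an $\epsilon$-pair that no test using $T\le\epsilon^{-\varrho}$ samples distinguishes with both error probabilities below $1/3$.*

By (b), the exponent $2/\omega$ cannot be improved if one is given only second moments to accuracy $T^{-1/2}$.

At $p=1/2$ and logarithmic $d$, Theorem 1 attains every exponent above $2$. Order $\epsilon^{-2}$ samples are necessary there, since an edge of weight $\epsilon$ between two fair bits contributes $O(\epsilon^2)$ relative entropy per step. For every other $p$ we have $6/(2+\omega)>2$, so (c) excludes the exponent $2$ for all estimators.

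## VI. Conclusion

Network-wide resets of sufficient depth make monotone influence between noisy observed agents learnable under arbitrary hidden dynamics, even though the reset times are never revealed. Several questions remain open. For $p\ne1/2$, the best exponent over all estimators lies between $6/(2+\omega)$ and $2/\omega$, and we have not determined it. We do not know whether a fixed small depth identifies arbitrarily weak edges. Confounders that do not reset are outside the model. The constants have not been optimized, and we report no simulations.

## References

[1] S. Senthil and A. Chatterjee, "Learning the influence graph of a Markov process that randomly resets to the past," arXiv:2509.16129, 2025.

[2] S. Bagewadi and A. Chatterjee, "Learning the influence graph of a high-dimensional Markov process with memory," arXiv:2406.09338, 2024.

[3] C. R. Shalizi and A. C. Thomas, "Homophily and contagion are generically confounded in observational social network studies," *Sociol. Methods Res.*, 2011.

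[4] A. Jalali and S. Sanghavi, "Learning the dependence graph of time series with latent factors," *ICML*, 2012.

[5] P. Geiger, K. Zhang, B. Schölkopf, M. Gong and D. Janzing, "Causal inference by identification of vector autoregressive processes with hidden components," *ICML*, 2015.

[6] S. Salehkaleybar, J. Etesami, N. Kiyavash and K. Zhang, "Learning vector autoregressive models with latent processes," *AAAI*, 2018.

[7] H. Hosseini, S. Kannan, B. Zhang and R. Poovendran, "Learning temporal dependence from time-series data with latent variables," arXiv:1608.07636, 2016.

[8] A. Gerhardus and J. Runge, "High-recall causal discovery for autocorrelated time series with latent confounders," *NeurIPS*, 2020.

[9] R. S. Spielman and W. J. Ewens, "A sibship test for linkage in the presence of association," *Am. J. Hum. Genet.*, 1998.

[10] A. Azarmehr, S. Behnezhad, A. Ghafari and M. Sudan, "Markov chains with rewinding," arXiv:2602.16028, 2026.

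[11] R. Holley and T. M. Liggett, "Ergodic theorems for weakly interacting infinite systems and the voter model," *Ann. Probab.*, 1975.

[12] S. Micu and E. Zuazua, "On the lack of null-controllability of the heat equation on the half-line," *Trans. Amer. Math. Soc.*, 2001.

[13] A. Moitra and M. Saks, "A polynomial time algorithm for lossy population recovery," *FOCS*, 2013.

[14] Y. Polyanskiy, A. T. Suresh and Y. Wu, "Sample complexity of population recovery," *COLT*, 2017.

## Appendix

Lemmas 1 and 2 show that the empirical correlations form a point of $\mathcal C$. Lemma 3 shows that $c$ nearly determines $\Lambda(R)$ on $\mathcal C$. These give Theorems 1 and 2. Lemma 4 supplies the extremal example for Theorem 3.

### A. The correlations solve a heat equation

**Lemma 1.** *Let $\xi=\sqrt{2\log(18T^3/\gamma)/T}+2(d+1)/T$. With probability at least $1-\gamma$, for all $0\le i,j\le T$ and $0<|\ell|\le T$,*

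$$|c_{i,j}(\ell)-p\,c_{i,j+1}(\ell-1)-q\,c_{i,j+1}(\ell-1-d)|\le\xi\quad\text{if }\ell>0,\tag{6}$$

$$|c_{i,j}(\ell)-p\,c_{i+1,j}(\ell+1)-q\,c_{i+1,j}(\ell+1+d)|\le\xi\quad\text{if }\ell<0,\tag{7}$$

*and also*

$$|c_{0,h}(0)-c_{1,h+1}(0)-\Delta_h|\le\xi.\tag{8}$$

*Proof.* For $\ell>0$, subtract from each summand of $c_{i,j}(\ell)$ its conditional expectation given $\mathcal F_{t+\ell-1}$. This leaves at most $T$ martingale differences, each with conditional range at most $2$. By the Azuma–Hoeffding inequality, their sum exceeds $Ts$ in absolute value with probability at most $2e^{-Ts^2/2}$.

By (1), the conditional expectations give the other two terms of (6), except that the ranges of summation differ in at most $2(d+1)$ indices. This proves (6), and (7) is symmetric.

For (8), apply the same argument to $\varphi=fK^hg$, and use $\Gamma_h=K\varphi-(Kf)(K^{h+1}g)$. Finally take a union bound over at most $9T^3$ inequalities. ∎

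Lemma 1 lets us replace the *later* of two times by its parent. We also need to replace the earlier time. This is legitimate unless it is an ancestor of the later one, which is unlikely at the lags we use.

**Lemma 2.** *Suppose $d,M>h$ and $T\ge10Md$. Put*

$$\xi'=(14M/q+1)\,\xi+2\Pr\{\mathrm{Bin}(d-h,q)<7M\}.$$

*On the event of Lemma 1, the array $R_m(k)=c_{m,m+h}(kd)$ satisfies $(R,\hat c)\in\mathcal C(p,\eta,M)$ for every $\eta\ge(h+2)\xi'$.*

*Proof.* We first claim that (6) holds, with $\xi'$ in place of $\xi$, at the negative lags $\ell=s-kd$, where $0\le s\le h$, $1\le k\le7M$ and $i,j\le2M$.

Let $S_r$ be a walk started at $\ell$, with independent increments $1$ and $1+d$ of probabilities $p$ and $q$. Let $\tau$ be the first $r$ with $S_r\ge0$. Then $\tau\le7Md$. Since $k$ long steps suffice, $\mathbb E\tau\le7M/q$.

For $b\in\{0,1,1+d\}$ we have $S_r-b<0$ for all $r<\tau$. Iterating (7) therefore gives, for $j'\in\{j,j+1\}$,

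$$|c_{i,j'}(\ell-b)-\mathbb E\,c_{i+\tau,j'}(S_\tau-b)|\le\xi\,\mathbb E\tau.$$

Here the expectation is over the auxiliary walk only. Hence the expression inside the absolute value in (6), at $(i,j,\ell)$, is within $2\xi\,\mathbb E\tau$ of its expectation at $(i+\tau,j,S_\tau)$. The latter expression has size at most $\xi$ if $S_\tau>0$, and at most $2$ if $S_\tau=0$.

If $S_\tau=0$, then $\tau\equiv-s\pmod d$, so $\tau\ge d-h$. Moreover, fewer than $k$ of these steps were long. This has probability at most $\Pr\{\mathrm{Bin}(d-h,q)<7M\}$, which proves the claim. By symmetry, (7) holds with error $\xi'$ at the lags $kd-s$.

To prove (3) for $k<0$, apply the claim at lag $kd$, and then apply (7) at the two resulting lags, both of which are negative. The outcome is $(\mathsf PR_{m+1})(k)$, with error at most $2\xi'$. The case $k>0$ is symmetric.

To prove (4), start from $c_{0,0}(h+kd)$ and apply (6) or the claim $h$ times. Each lag encountered has the form $s+k'd$ with $1\le s\le h$ and $|k'|\le7M$, so one of the two applies. The outcome is $(\mathsf B^hR_0)(k)$, with error at most $h\xi'$. ∎

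### B. Stability of the inverse problem

Write $\delta=|p-q|$ and $I=[\delta^2,1]$. For a polynomial $\Psi$ let $\|\Psi\|=\max_I|\Psi|$, and let $e_0$ be the unit mass at $0\in\mathbb Z$.

The Fourier symbol of $\mathsf P$ is $|p+qe^{i\theta}|^2$, whose range is $I$. Let $\mu$ be its law for uniform $\theta$. If $\deg\Psi\le D$, then $\Psi(\mathsf P)$ is convolution with $\Psi(\mathsf P)e_0$, which is supported in $[-D,D]$. Fourier inversion and Parseval's identity give

$$(\Psi(\mathsf P)e_0)(0)=\int\Psi\,d\mu,\qquad\|\Psi\|\le\|\Psi(\mathsf P)e_0\|_1\le\sqrt{2D+1}\,\|\Psi\|.\tag{9}$$

We also have

$$\|\Psi\|\le C_p(D+1)^2\,\|z\Psi(z)\|.\tag{10}$$

This is immediate if $\delta>0$. If $\delta=0$, apply Markov's inequality $\max_{[0,1]}|Q'|\le2(\deg Q)^2\max_{[0,1]}|Q|$ to $Q=z\Psi$, which vanishes at $0$.

For $b>\delta^2$ define

$$H_b(z)=\frac4\pi\arctan\sqrt{\frac{b(\delta^2-z)}{b^2-\delta^2z}},\qquad\omega_b=1-H_b(0)=1-\frac4\pi\arctan\frac{\delta}{\sqrt b}.$$

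The fraction under the root maps the disk $|z|<b$ onto the unit disk, and maps the slit $[\delta^2,b)$ onto $(-1,0]$. The arctangent maps the right half of the unit disk onto the strip $0<\operatorname{Re}<\pi/4$. Thus $\operatorname{Re}H_b$ is harmonic in the slit disk and lies between $0$ and $1$. Its boundary values are $0$ on the slit and $1$ on the circle, except at $z=b$. Note that $\omega_b\to\omega$ as $b\to1$.

**Lemma 3.** *Let $0<\omega'<\omega$. There are $C_1,\eta_0>0$, depending only on $p,h,\omega'$, with the following property. If $\eta\le\eta_0$, $M=\lceil C_1\log(1/\eta)\rceil$ and $(R,0)\in\mathcal C(p,\eta,M)$, then*

$$|R_0(0)|+|R_1(0)|\le\eta^{\omega'}.$$

*Proof.* The notation $\lesssim$ hides a constant times a fixed power of $M$. Choose $\delta^2<b<b_1<b_2<1$ with $\omega_b>\omega'$, and put

$$\chi(z)=\sum_{j\le b_1M}\binom Mjz^j(1-z)^{M-j}.$$

For $C_1$ large and $\eta_0$ small, we have $M>h$ and:

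- $0\le\chi\le1$ on $[0,1]$, and $\chi\ge1/2$ on $[0,b]$;
- $z^{M-1}\chi(z)\le\eta$ on $[0,1]$, by Hoeffding's inequality on $[b_2,1]$ and by $b_2^{M-1}\le\eta$ elsewhere;
- $z^{h+1}$ divides $1-\chi$.

Let $\sigma_m=R_m(0)-(\mathsf PR_{m+1})(0)$, so that $|\sigma_m|\le2$. For $i=0,1$ let $F_i(z)=\sum_{i\le m<M}\sigma_mz^{m-i}$. Iterating (3) gives

$$R_i=F_i(\mathsf P)e_0+\mathsf P^{M-i}R_M+E_i,\qquad|E_i(k)|\le M\eta\ \text{ for }|k|\le5M.\tag{11}$$

Since $c=0$ and $\mathsf P^h=\mathsf B^{*h}\mathsf B^h$, (4) gives

$$|(\mathsf P^hR_0)(k)|\le\eta\quad\text{for }|k|\le5M.\tag{12}$$

*Step 1: $F_0$ is small on the slit.* Apply $\mathsf P^h\chi(\mathsf P)$ to (11) with $i=0$:

$$(z^h\chi F_0)(\mathsf P)e_0=\chi(\mathsf P)\mathsf P^hR_0-(z^{M+h}\chi)(\mathsf P)R_M-\mathsf P^h\chi(\mathsf P)E_0.$$

The left side is supported in $|k|\le3M$. In that range each term on the right is $\lesssim\eta$, by (9), (11), (12) and the properties of $\chi$. Hence $\|z^h\chi F_0\|\lesssim\eta$ by (9), and $\|\chi F_0\|\lesssim\eta$ by (10). In particular, $|F_0|\lesssim\eta$ on $[\delta^2,b]$.

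*Step 2: continuation to zero.* We claim that $|\sigma_0|=|F_0(0)|\lesssim\eta^{\omega_b}$. If $\delta=0$, this is contained in Step 1.

Otherwise let $\eta_1\lesssim\eta$ be a positive upper bound for $|F_0|$ on the slit. On $|z|\le b$ we have $|F_0|\le2/(1-b)$. The function

$$\log|F_0|-(1-\operatorname{Re}H_b)\log\eta_1-\operatorname{Re}H_b\,\log\frac2{1-b}$$

is subharmonic and bounded above in the slit disk. Its upper limit is nonpositive at every boundary point except possibly $b$. The maximum principle for subharmonic functions bounded above permits finitely many exceptional boundary points. The function is therefore nonpositive at $0$, which proves the claim.

*Step 3: return to $R$.* Since $zF_1=F_0-\sigma_0$, (10) gives $\|\chi F_i\|\lesssim\eta^{\omega_b}$ for $i=0,1$. Applying $\chi(\mathsf P)$ to (11) yields

$$|(\chi(\mathsf P)R_i)(0)|\lesssim\eta^{\omega_b}.$$

Next, $\mathsf PR_1$ is within $\eta$ of $R_0-\sigma_0e_0$ on $|k|\le6M$. With (12), this gives $|(\mathsf P^{h+1}R_i)(k)|\lesssim\eta^{\omega_b}$ for $|k|\le M$ and $i=0,1$. By (10), the polynomial $(1-\chi)/z^{h+1}$ has norm $\lesssim1$. So (9) gives

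$$|((1-\chi)(\mathsf P)R_i)(0)|\lesssim\eta^{\omega_b}.$$

Adding the two bounds shows that $|R_i(0)|\lesssim\eta^{\omega_b}$. Since $\omega_b>\omega'$, the powers of $M$ are absorbed when $\eta_0$ is small. ∎

### C. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Choose $\rho_1$ with $1/\omega<\rho_1<\rho$. Apply Lemma 3 with $\omega'=1/\rho_1$ and $\eta=\min\{\eta_0,(\epsilon/2)^{\rho_1}\}$. It shows that the linear program

$$\max\{\Lambda(R):(R,c)\in\mathcal C,\ c=0\}$$

has value at most $\epsilon/2$. By duality, there are multipliers $w$ for the constraints $c=0$ such that $\Lambda(R)-w\cdot c\le\epsilon/2$ on all of $\mathcal C$. Since $\mathcal C=-\mathcal C$, the same bound holds in absolute value. It therefore holds for the minimizer in Step 1 of the algorithm.

Now take $C$ large in (5). Then $T\ge10Md$ and $q(d-h)\ge14M$. By the Chernoff bound, the binomial probability in Lemma 2 is at most $e^{-q(d-h)/8}$. Since $M=O(\log(1/\epsilon))$ and $\rho>\rho_1$, condition (5) ensures that $(h+2)\xi'\le\eta$ and $\xi\le\epsilon/2$.

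On the event of Lemma 1, Lemma 2 now gives $|\Lambda(R)-w\cdot\hat c|\le\epsilon/2$, and (8) gives $|\Lambda(R)-\Delta_h|\le\epsilon/2$. ∎

*Proof of Theorem 2.* (a) By (2), $\Delta_1(u,v)=0$ if $(u,v)$ is not an edge. If it is an edge, then (2) and Assumption 1 give $s_{uv}\Delta_1(u,v)\ge a\nu$. Apply Theorem 1 to each of the $n^2$ pairs.

(c) Linearity and (2) give $\Delta_h(u,v)=(A^h)_{vu}\Delta_0(u,u)$, with $\Delta_0(u,u)\ge\nu$ and $0\le(A^h)_{vu}\le1$. Errors of at most $\epsilon$ in the numerator and denominator change the ratio by at most $2\epsilon/(\nu/2)$.

(b) Take $h=1$. We claim that for some $M=M(p_0,a\nu)\ge2$, any two points

$$(R,c)\in\mathcal C(p,1/M,M),\qquad(R',c)\in\mathcal C(p',1/M,M),$$

with $p,p'\in[p_0,1-p_0]$, satisfy $|\Lambda(R)-\Lambda(R')|\le a\nu/6$.

Suppose not, and take pointwise limits along a subsequence as $M\to\infty$. This gives $p,p'$ and arrays $R,R'$ bounded by $1$, with $\Lambda(R)\ne\Lambda(R')$. They solve their heat equations exactly for all $m\ge0$ and $k\ne0$, and

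$$pR_0(k)+qR_0(k-1)=p'R_0'(k)+q'R_0'(k-1)\quad\text{for all }k.\tag{13}$$

The walk $\mathsf P$ started at $k$ hits $0$ at an almost surely finite time $\tau$, and optional stopping gives $R_0(k)=\mathbb ER_\tau(0)$. Hence $R_0$ is even. For $k>m$ we also have $|R_0(k)-R_0(k-1)|\le\|\mathsf P^m(e_0-e_1)\|_1$, where $e_1$ is the unit mass at $1$. This tends to zero as $m\to\infty$, because the walk is lazy. Both facts also hold for $R'_0$.

Add (13) at $k$ to (13) at $1-k$. By evenness, $R_0-R_0'$ is a multiple of $(-1)^k$. Its increments tend to zero, so $R_0=R_0'$. Then (13) reads

$$(p-p')(R_0(k)-R_0(k-1))=0.$$

If $p=p'$, apply Lemma 3 to $(R-R')/2$ and let $\eta\to0$. Otherwise $R_0$ is a constant $r$, and we apply it to $(R-r)/2$ and to $(R'-r)/2$. In both cases $\Lambda(R)=\Lambda(R')$. This contradiction proves the claim.

For each pair of agents, the learner searches a grid of mesh $1/(8M)$ in $[p_0,1-p_0]$ for some $p'$ and $R'$ with $(R',\hat c)\in\mathcal C(p',1/M,M)$. It reports an edge if $|\Lambda(R')|>a\nu/2$.

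For $C'$ large, Lemmas 1 and 2 give $\xi\le a\nu/6$ and place the true $(R,\hat c)$ in $\mathcal C(p,1/(2M),M)$, for all pairs simultaneously, with probability at least $1-\gamma$. Replacing $p$ by $p'$ changes the left sides of (3) and (4) by at most $4|p-p'|$, so the search succeeds. By the claim and (8), $|\Lambda(R')-\Delta_1|\le a\nu/3$. We conclude as in (a). ∎

### D. Proof of Theorem 3

Let $\pi_m(k)$ be the probability that the walk $\mathsf P$ started at $k$ visits $0$ by time $m$.

**Lemma 4.** *Let $p\in(0,1)\setminus\{1/2\}$ and $\omega''>\omega$. For all large $L$ there are $M=O(L)$ and reals $\lambda_0,\dots,\lambda_M$ with*

$$\lambda_0\ge e^{-\omega''L},\qquad|\lambda_m|\le\frac1{8M^2},\qquad\Big\|\sum_m\lambda_m\pi_m\Big\|_1\le e^{-L}.$$

*Proof.* Choose $b>1$ with $\omega_b<\omega''$. Since $\delta>0$, also $\omega_b<1$. The function $e^{-L}\cosh(LH_b(z))$ is even in the square root defining $H_b$, so it is analytic on the whole disk $|z|<b$. Its modulus is at most $1$ there, and at most $e^{-L}$ on $I$. Its value at $0$ is at least $e^{-\omega_bL}/2$. Its Taylor coefficients are real, and the $m$th is at most $b^{-m}$ in size.

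Truncate the series at degree $M=\lceil L/\log b\rceil$ and multiply by $(b-1)/(16bM^2)$. The resulting polynomial $F=\sum_m\sigma_mz^m$ satisfies

$$\sum_m|\sigma_m|\le\frac1{16M^2},\qquad\|F\|\le\frac{e^{-L}}{16M^2},\qquad F(0)\ge\frac{(b-1)e^{-\omega_bL}}{32bM^2}.$$

Set $R_m=\sum_{j\ge m}\sigma_j\mathsf P^{j-m}e_0$ and $\lambda_m=R_m(0)-R_{m+1}(0)$. The bound on $|\lambda_m|$ is immediate.

Since $R_m=\mathsf PR_{m+1}$ away from $0$ and $R_{M+1}=0$, optional stopping gives $R_0=\sum_m\lambda_m\pi_m$. As $R_0=F(\mathsf P)e_0$, the last bound follows from (9). Finally, (9) gives

$$\lambda_0=\int\Big(F(z)-\frac{F(z)-F(0)}z\Big)d\mu\ \ge\ F(0)-\delta^{-2}\|F\|,$$

which is at least $e^{-\omega''L}$ for large $L$. ∎

Below, agents take values $\pm1$ and have readings $(1+X_v)/2$. A *source* draws a fresh fair sign at each step, and a *relay* copies another agent.

*Proof of (a).* In the first network, $u$ is a source and $v$ has conditional mean $\epsilon x_u$.

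The second network has a hidden source $y$ and a hidden agent $y'$. Both $u$ and $y'$ have conditional mean $\epsilon^{1/3}x_y$, and $v$ has conditional mean $\epsilon^{1/3}x_{y'}$.

For $p=1$, in both networks the pairs $(X_u(t),X_v(t+1))$ are i.i.d., with fair marginals and correlation $\epsilon$. For $p=0$, take $d+1$ independent interleaved copies.

*Construction for (b) and (c).* Take $M$ and $\lambda$ from Lemma 4. Let $d>M+2$, $0<\beta\le1/4$ and $\epsilon=\beta^2e^{-\omega''L}$. Write $t^{(m)}$ for the $m$th ancestor of time $t$.

The hidden agents are sources $y_m,y'_m$ for $1\le m\le M$, chains of relays that carry their values, and an agent $u'$ with the same update rule as $u$. Let $\zeta_w(t)$ denote $X_w(t)$ minus its conditional mean given the parent state. Specify the conditional means by

$$X_u(t)=\beta\varphi_{u,t}+\zeta_u(t),\qquad X_v(t)=\beta\varphi_{v,t}+\epsilon\,\zeta_{u^*}(t^{(1)})+\zeta_v(t),$$

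where

$$\varphi_{u,t}=\frac1M\sum_{m=1}^My_m(t^{(m)}),\qquad\varphi_{v,t}=\frac1{2M}\sum_{m=1}^M\Big(r_my_m+\sqrt{1-r_m^2}\,y_m'\Big)(t^{(m+1)}).$$

Let $\nu_0=1-\beta^2/M$, which is the variance of $\zeta_u$, and let $\vartheta=\epsilon\nu_0/(\beta^2\lambda_0)\in(0,1]$. The two networks are as follows.

- In the first, $u^*=u$ and $r_m=\frac12+2\vartheta M^2\lambda_m\in[\frac14,\frac34]$.
- In the second, $u^*=u'$ and $r_m=\frac12$.

Expanding $\zeta_{u^*}$ shows that $v$ gives weight $\epsilon$ to $u^*$ and weight $\beta(r_m/2-\epsilon)/M\ge0$ to the relayed value of $y_m$. The weights into each of $u$ and $v$ sum to at most $1/2$. So these are linear networks satisfying Assumption 1 as stated. They have finite depth, and hence stationary versions indexed by $\mathbb Z$.

Given the coins, all source values and all innovations $\zeta$ are uncorrelated. The two networks therefore have the same means and autocovariances.

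The covariance of $X_u(t)$ and $X_v(t+\ell)$ vanishes unless $\ell=1+kd$. Since $d>M+2$, different generations use different coins, and so

$$\Pr\{t^{(m)}=(t+1+kd)^{(m+1)}\}=(\mathsf B\pi_m)(k)\qquad(0\le m\le M).$$

The difference of the cross-covariances is thus $\vartheta\beta^2\,\mathsf B\sum_{m=0}^M\lambda_m\pi_m$. By Lemma 4,

$$\sum_\ell|\text{difference of cross-covariances at lag }\ell|\le\beta^2e^{-L}.\tag{14}$$

*Proof of (b).* Take $\beta=1/4$, and choose $\omega''>\omega$ with $\rho\,\omega''<1$. For small $\epsilon$, the right side of (14) is at most $\epsilon^\rho$.

*Proof of (c).* Take $\beta=e^{-L}$, so that $\epsilon=\beta^{2+\omega''}\le\beta^2$. The notation $\tilde O$ hides fixed powers of $L$.

Reveal $X_u(-d),\dots,X_u(T)$ and then $X_v(1),\dots,X_v(T)$. Call these signs $U_1,U_2,\dots$, and write $\varphi_i$ for the corresponding $\varphi_{u,t}$ or $\varphi_{v,t}$. We claim that in either network

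$$\mathbb E[U_i\mid U_{<i}]=\sum_{j<i}U_j\operatorname{Cov}(U_i,U_j)+\tilde O(\beta^3).\tag{15}$$

The latent variables are the coins, the source values, and independent uniform variables that generate $u'$. They are independent under the prior, whose expectation we write $\mathbb E_0$. Their posterior density given $U_{<i}$ is proportional to

$$\prod_{j<i}\big(1+\beta U_j\varphi_j+\epsilon U_j\psi_j\big),$$

where $\psi_j=0$ for a sign of $u$ and $\psi_j=\zeta_{u^*}(t^{(1)})$ for the sign $X_v(t)$.

Each factor involves $\tilde O(1)$ latent variables, and each latent variable occurs in $\tilde O(1)$ factors. Conditioning on all the other latent variables shows that the posterior law of any $\tilde O(1)$ of them is within $\tilde O(\beta)$ of the prior in total variation.

Let $\mathcal G$ be generated by the latent variables that $\varphi_i$ does not involve. Since $\mathbb E_0\varphi_i=0$, expanding the relevant factors gives

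$$\mathbb E[\varphi_i\mid U_{<i},\mathcal G]=\beta\sum_{j<i}U_j\,\mathbb E_0[\varphi_i\varphi_j\mid\mathcal G]+\tilde O(\beta^2).$$

The sum has $\tilde O(1)$ nonzero terms, each depending on $\tilde O(1)$ latent variables. Averaging over their posterior therefore yields

$$\beta\,\mathbb E[\varphi_i\mid U_{<i}]=\beta^2\sum_{j<i}U_j\,\mathbb E_0[\varphi_i\varphi_j]+\tilde O(\beta^3).$$

For $U_i=X_v(t)$, the posterior mean of $\psi_i$ is $pX_u(t-1)+qX_u(t-1-d)+\tilde O(\beta)$ in the first network, and $\tilde O(\beta)$ in the second. After multiplication by $\epsilon$, this matches the remaining covariance terms up to $\tilde O(\beta^3)$. Indeed, $\nu_0=1-O(\beta^2)$, and $\zeta_{u^*}$ contributes only $O(\epsilon^2)$ to the autocovariances of $v$. This proves (15).

The signs of $u$ have the same law in both networks. By (14) and (15), the conditional means of each sign of $v$ differ by $\tilde O(\beta^3)$, and both lie in $[-1/2,1/2]$. By the chain rule, the relative entropy between the two laws is $T\cdot\tilde O(\beta^6)$.

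Choose $\omega''>\omega$ with $\varrho(2+\omega'')<6$. For $T\le\epsilon^{-\varrho}$, the relative entropy tends to zero with $\epsilon$. Pinsker's inequality completes the proof. ∎

**Example 1.** Run the two networks from part (a) with $0<p<1$ and $d\ge3$, and consider the covariance of $X_u(t)$ and $X_v(t+1-d)$. With the true edge it is zero, because $X_u(t)$ is fresh noise. With the hidden confounder it is $\epsilon p^2q$. In that network, if $t$ is a reset and neither $t+1-d$ nor $t-d$ is, then both signs descend from $y(t-1-d)$. A single lag thus separates two networks that no Markov trajectory can distinguish.
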